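# Ensemble sampling without perturbations: half steps suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble sampling keeps its models diverse by adding independent noise to their rewards, and existing guarantees need enough models for that noise to average out. We show that linear bandits do not require the noise. If each model is fitted to the midpoint of the observed reward and its own prediction, then $2d$ models incur regret $\tilde O(d^{3/2}\sqrt T)$ in $d$ dimensions, at all horizons simultaneously and against adaptively chosen action sets. The best previous guarantee for ensemble sampling uses order $d\log d+d\log\log T$ models and periodically redraws them. At the cost of a further factor $\sqrt d$, we can use $d+1$ models, the least possible number. On a fixed action set the models may take turns, so that no randomness is used at all. We also show that moving away from the midpoint costs a power of $T$.

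## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) explores by training several reward models incrementally and letting a randomly chosen one select each action. The models differ in their initialisations and in the random perturbations added to their rewards. The perturbations are there because least-squares models fitted to identical data come to agree faster than they become correct.

Janz, Litvak and Szepesvári (2024) gave the first guarantee for small ensembles by studying the singular values of the ensemble, normalised by the design matrix. Fitting shrinks this normalised ensemble, and the perturbations restore it on average. They use order $d\log T$ models to control the fluctuations around that average in every direction. Later work improved the regret (Janz, Akhavan and Szepesvári, 2026) and the ensemble size (Hwang and Oh, 2026), but retained this mechanism.

We ask whether the shrinkage can be prevented, so that nothing needs restoring. Can models that see the same unperturbed rewards, and differ only in where they start, explore efficiently? There is a practical reason to ask: Osband et al. (2016) found that their deep ensembles explored well even when all heads shared all the data.

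We show that they can, provided that each model takes exactly half of its least-squares step. The half step is an almost exact isometry between consecutive design norms, so the normalised ensemble keeps its initial shape along every sequence of actions. Relative to the ensemble, the true parameter moves as a martingale of small total variance, and so it stays within the convex hull of the models. This gives the regret rate of Thompson sampling with $2d$ models, and $\sqrt T$-type regret with $d+1$. Halving a gain is a known device in data assimilation (Remark 7). Our contributions are its use for exploration, the regret analysis, and lower bounds for all other step sizes in $(0,1]$.

## 2 Half-step ensemble sampling

This section gives the setting, the algorithm and the results, and then relates them to earlier work. Our notation is as follows.

- **Sets and numbers.** We write $[n]=\{1,\dots,n\}$, with $[\infty]$ the positive integers, and $a_+,a_-\ge0$ for the positive and negative parts of $a$. The letter $C$ denotes universal constants.
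- **Vectors and matrices.** The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $e_1,\dots,e_d$ is the standard basis. For positive definite $V$, $\|v\|_V^2=v^{\mathsf T}Vv$.
- **Averages.** For quantities indexed by $m$ models, $\operatorname{av}_ja^j=\frac1m\sum_{j=1}^ma^j$.

### 2.1 Problem setting: linear bandits with changing action sets

Let $\mathcal F_{t-1}$ be the $\sigma$-algebra of everything that precedes the learner's choice at step $t$. The learner is offered a nonempty, compact, $\mathcal F_{t-1}$-measurable set $\mathcal X_t\subset\mathbb B$. It selects $X_t\in\mathcal X_t$ and observes $Y_t$.

**Assumption 1.** For some fixed $\theta^\star\in\mathbb B$, we have $Y_t=\langle X_t,\theta^\star\rangle+Z_t$, where $\mathbb E[e^{sZ_t}\mid\mathcal G_t]\le e^{s^2/2}$ for all $s\in\mathbb R$. Here $\mathcal G_t$ is generated by $\mathcal F_{t-1}$ and the learner's choices at step $t$.

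Let $x_t^\star$ maximise $\langle x,\theta^\star\rangle$ over $\mathcal X_t$. The gap and the regret are
$$\Delta_t=\langle x^\star_t-X_t,\theta^\star\rangle\in[0,2]\quad\text{and}\quad R(\tau)=\sum_{t=1}^\tau\Delta_t.$$
We call the action set *fixed* if $\mathcal X_t$ does not depend on $t$. This is the setting of Janz et al. (2024).

### 2.2 Algorithm: half-step ensemble sampling

> **Algorithm 1.** Half-step ensemble sampling
>
> **Input:** initial models $\theta_0^1,\dots,\theta_0^m\in\mathbb R^d$ and a deterministic schedule $1\le\lambda_1\le\lambda_2\le\cdots$. Let $V_0=I$.
>
> **For** $t=1,2,\dots$
> 1. Choose $J_t\in[m]$, either *uniformly* (independently of $\mathcal F_{t-1}$) or *cyclically* ($J_t\equiv t \bmod m$).
> 2. Play $X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_{t-1}^{J_t}\rangle$ and observe $Y_t$.
> 3. Let $V_t=V_{t-1}+X_tX_t^{\mathsf T}/\lambda_t$ and, for each $j\in[m]$,
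> $$\theta_t^j=\theta_{t-1}^j+\tfrac12\,\lambda_t^{-1}V_t^{-1}X_t\big(Y_t-\langle X_t,\theta_{t-1}^j\rangle\big).\tag{1}$$

Ties are broken by any rule that makes the greedy action $X_t^j$ of each model $\mathcal F_{t-1}$-measurable. Without the factor $\frac12$, (1) would be recursive least squares. With it, each model is still an exact ridge regression fit, but to midpoint labels:
$$\theta_t^j=\arg\min_\theta\ \|\theta-\theta_0^j\|^2+\sum_{s=1}^t\frac1{\lambda_s}\Big(\langle X_s,\theta\rangle-\frac{Y_s+\langle X_s,\theta_{s-1}^j\rangle}2\Big)^2.$$
A constant schedule acts as the usual regularisation parameter. No model's update refers to any other model. For $m\le2d$, a step takes one linear maximisation and $O(d^2)$ further operations.

For $k\in[d]$, we define the *standard ensemble* of size $m=d+k$. Partition $[d]$ into $k$ nonempty blocks of size at most $\lceil d/k\rceil$, let $\rho=24d/\sqrt k$, and take the models
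$$\rho e_i\ \text{ for each } i\in[d],\qquad -\frac{\rho}{\sqrt{|B|}}\sum_{i\in B}e_i\ \text{ for each block }B.$$
For $k=1$ these are the vertices of a simplex. For $k=d$ they are the points $\pm24\sqrt d\,e_i$.

### 2.3 Regret bounds for half-step ensemble sampling

For $\delta\in(0,1)$, write $\ell_\tau=d\log(1+\tau)+\log(1/\delta)$.

**Theorem 1.** *Fix a horizon $T\le\infty$, $\delta\in(0,1)$ and $k\in[d]$. Under Assumption 1, run Algorithm 1 from the standard ensemble of size $d+k$, with a schedule satisfying*
$$\sum_{t=1}^T\frac1{t\lambda_t}\le\frac1{d\log(e/\delta)}.\tag{2}$$
*Each of the following holds with probability at least $1-3\delta$, simultaneously for all $\tau\in[T]$.*

*(a) Under uniform selection,*
$$R(\tau)\le C\frac d{\sqrt k}\sqrt{\lambda_\tau\ell_\tau\tau}.$$

*(b) If the action set is fixed, the same bound holds under cyclic selection.*

*(c) Under uniform selection with $k=d$, $\ \sum_{t\le\tau}\Delta_t^2\le Cd\lambda_\tau\ell_\tau$.*

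**Remark 1** (Rates). For finite $T$, the constant schedule $\lambda=d\log(eT)\log(e/\delta)$ satisfies (2). For $\delta\ge1/T$ and $d<m\le2d$, it gives
$$R(T)\le C\frac{d^2}{\sqrt{m-d}}\,\log(eT)\sqrt{T\log(e/\delta)}.$$
Thus $\lceil(1+\epsilon)d\rceil$ models attain $\tilde O(d^{3/2}\sqrt T)$ for any fixed $\epsilon\in(0,1]$, and $d+1$ models attain $\tilde O(d^2\sqrt T)$. If all nonzero gaps are at least $\Delta$, part (c) bounds the regret by $Cd^3\log^2(eT)\log(e/\delta)/\Delta$. For $T=\infty$ we may take $\lambda_t=2d\log^2(et)\log(e/\delta)$, so one ensemble serves all horizons without restarts.

**Remark 2** (Fewer models cannot work). Consider any method that acts greedily for one of its models and moves models only by multiples of $V_t^{-1}X_t$. This covers ridge regression with any labels, perturbed or not. Given $m\le d$ initial models, take a unit vector $u$ orthogonal to the first $m-1$, with its sign chosen so that $\langle u,\theta_0^m\rangle\le0$. Let $\theta^\star=u$, offer the actions $\{0,u\}$, and break ties towards $0$. No model ever moves, and $R(T)=T$. The same happens for fewer than $d$ symmetric pairs, with $u$ orthogonal to all of them. Hence $d+1$ models, or $d$ pairs in the symmetric case, is the exact minimum for an initial ensemble that works on every instance.

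**Remark 3** (Random initialisation). The ensemble need not be designed. Draw at least $C(d+\log(1/\delta))$ independent points uniformly from the sphere of radius $6\sqrt d$, and include their negatives. Then the bound of part (a) for $k=d$ holds with probability at least $1-4\delta$, however large the ensemble is. Appendix B gives the proof.

Our second result replaces the $\frac12$ in (1) by a step size $\eta$. Equivalently, the labels give weight $\eta$ to the reward and $1-\eta$ to the prediction.

**Theorem 2.** *Fix $d$ and $\eta\in(0,1]\setminus\{\frac12\}$, and let*
$$\alpha=\begin{cases}\min\{1,\ \frac12+d(\frac12-\eta)\},&\eta<\frac12,\\ (3\eta-1)/(4\eta-1),&\eta>\frac12.\end{cases}$$
*There exist $c,T_0>0$, depending only on $d$ and $\eta$, such that the following holds for $T\ge T_0$. Run Algorithm 1 with step size $\eta$, uniform selection, any constant schedule $\lambda\ge1$, and any $m$ initial models with $\max_j\|\theta_0^j\|\ge1$. Then some instance satisfying Assumption 1, with deterministic action sets, has $\mathbb ER(T)\ge cT^\alpha/m$.*

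**Remark 4.** In both cases $\alpha>\frac12$, even though $\lambda$ and the initial models may be tuned to $T$. The norm condition holds whenever the convex hull of the initial models contains $\mathbb B$. For $\eta<\frac12$ the exponent is exact (Appendix D). It shows that a step size just $1/(2d)$ below one half already gives linear regret.

### 2.4 Comparison to related results

**Remark 5** (Ensemble sampling). The table lists guarantees for general action sets. It omits the dependence on $\delta$ and logarithmic factors in the regret.

| | Models | Regret | Randomness used in training |
|---|---|---|---|
| Janz et al. (2024) | $O(d\log T)$ | $d^{5/2}\sqrt T$ | perturbed rewards |
| Janz et al. (2026) | $O(d\log T)$ | $d^{3/2}\sqrt T$ | perturbed rewards |
| Hwang and Oh (2026) | $O(d\log d+d\log\log T)$ | $d^{3/2}\sqrt T$ | perturbed rewards, redrawn ensembles |
| Theorem 1 | $2d$ | $d^{3/2}\sqrt T$ | none |
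| Theorem 1 | $d+1$ | $d^{2}\sqrt T$ | none |

Janz et al. (2026) also prove linear regret for $m\le d/2$. Their instance is chosen before a random initialisation, whereas the one in Remark 2 is chosen for a given initial ensemble. Like Hwang and Oh, we modify the algorithm, so our bounds do not apply to the original perturbed method.

**Remark 6** (Other exploration methods). The $\ell_1$ confidence ball algorithm of Dani, Hayes and Kakade (2008) is deterministic and also obtains $\tilde O(d^{3/2}\sqrt T)$ regret from $2d$ parameters. It constructs them from a square root of the design matrix and solves $2d$ linear maximisations per step. Our models come from training alone, and only one is consulted per step. For fixed action sets, Gopalan (2026) attains the minimax rate $d\sqrt T$ using fresh Gaussian draws and staged estimation. We match neither that rate nor the finite-action rate of Hwang and Oh.

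**Remark 7** (Origins of the half step). Ensemble Kalman filters without perturbed observations were studied by Whitaker and Hamill (2002), among others. Sakov and Oke (2008) update the ensemble mean with the full Kalman gain and the deviations from it with half the gain. We halve the gain for the whole model, which decouples the updates. Deterministic ensemble Kalman inversion has a corresponding square-root contraction, which Bungert and Wacker (2021) compute for a fixed forward operator. One half is also the classical critical gain in stochastic approximation (Chung, 1954). These works concern estimation and do not bound regret.

## 3 Analysis of half-step ensemble sampling

Section 3.1 states a regret bound for any ensemble that surrounds the true parameter. Section 3.2 applies it to Algorithm 1, using a conservation property proved in Sections 3.3 and 3.4. Throughout, let
$$x_t=X_t/\sqrt{\lambda_t},\qquad w_t=\|x_t\|^2_{V_{t-1}^{-1}},\qquad q_t=\|x_t\|^2_{V_t^{-1}}=\frac{w_t}{1+w_t}.$$
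We have $w_t\le1/\lambda_t\le1$ and $q_t\le\log(1+w_t)=\log(\det V_t/\det V_{t-1})$. Since $V_\tau\preceq(1+\tau)I$, this gives the usual elliptical potential bounds
$$\sum_{t\le\tau}q_t\le d\log(1+\tau)\quad\text{and}\quad\sum_{t\le\tau}w_t\le2d\log(1+\tau).\tag{3}$$

### 3.1 Master theorem: a regret bound for surrounding ensembles

**Definition 3.** Points $\theta^1,\dots,\theta^m$ *$\kappa$-surround* $z$ if there are weights $\pi^j\ge1$ such that
$$\sum_j\pi^j(\theta^j-z)=0\quad\text{and}\quad\operatorname{av}_j(\pi^j)^2\le\kappa^2.$$

Thus $z$ is a convex combination of the points with roughly equal weights. Affine maps preserve this property.

**Theorem 4** (Master regret bound). *Let $(\theta_t^j)_t$, $j\in[m]$, be any $(\mathcal F_t)_t$-adapted models, with actions chosen greedily under uniform selection. Suppose that on an event $\mathcal E$, for all $0\le t<T$, the models $\theta_t^1,\dots,\theta_t^m$ $\kappa$-surround $\theta^\star$ and satisfy $\|\theta_t^j-\theta^\star\|_{V_t}\le b$. Then, with probability at least $\mathbb P(\mathcal E)-2\delta$,*
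$$R(\tau)\le4\kappa b\sqrt{\lambda_\tau\ell_\tau\tau}+2\log(1/\delta)\quad\text{for all }\tau\in[T].$$

The proof is in Appendix A. It uses a second moment in place of a probability of optimism, in the spirit of Hamidi and Bayati (2020).

### 3.2 Proof of Theorem 1: regret bound for half-step ensemble sampling

The next result says that the configuration of the models around $\theta^\star$ is always a nearly isometric copy of their initial configuration around some point of $2\mathbb B$.

**Theorem 5** (Conservation). *Let Assumption 1 and (2) hold, and let the models follow (1), with the actions chosen in any manner. There are random matrices $A_t$ and vectors $z_t$, common to all models, such that for all $0\le t\le T$, $j\in[m]$ and $v\in\mathbb R^d$,*
$$\theta_t^j-\theta^\star=A_t(\theta_0^j-z_t)\quad\text{and}\quad\|v\|\le\|A_tv\|_{V_t}\le e^{1/8}\|v\|.\tag{4}$$
*Moreover, the event $\mathcal E=\{\|z_t\|\le2\text{ for all }t\le T\}$ has probability at least $1-\delta$.*

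**Remark 8.** Let $\Gamma_t$ have columns $V_t^{1/2}(\theta_t^j-\operatorname{av}_i\theta_t^i)$. This is the analogue of the matrix whose singular values Janz et al. (2024) control by concentration. Here $\Gamma_t=V_t^{1/2}A_t\Gamma_0$, so every singular value stays within a factor $e^{1/8}$ of its initial value, on every sample path and for every $m$.

All that the ensemble size must ensure is therefore a geometric condition at time zero. We verify it in Appendix B.

**Lemma 6.** *The standard ensemble $9$-surrounds every point of $2\mathbb B$.*

*Proof of Theorem 1.* Work on the event $\mathcal E$ of Theorem 5, and let $\pi^j$ be the weights that Lemma 6 provides for $z_t$. By (4),
$$\sum_j\pi^j(\theta_t^j-\theta^\star)=A_t\sum_j\pi^j(\theta_0^j-z_t)=0,\qquad\|\theta_t^j-\theta^\star\|_{V_t}\le e^{1/8}(\rho+2)\le2\rho.$$
The hypotheses of Theorem 4 thus hold with $\kappa=9$ and $b=2\rho=48d/\sqrt k$. Condition (2) forces $\lambda_1\ge d\log(e/\delta)$, so $\log(1/\delta)\le\sqrt{\lambda_\tau\ell_\tau}$. This proves (a). Parts (b) and (c) use the same event and are proved in Appendix C. ∎

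### 3.3 Proof of Theorem 5: conservation of the ensemble's shape

The following identity is the reason for the constant $\frac12$.

**Claim 7.** *For any $\eta\in\mathbb R$ and $v\in\mathbb R^d$,*
$$\big\|(I-\eta V_t^{-1}x_tx_t^{\mathsf T})v\big\|_{V_t}^2=\|v\|^2_{V_{t-1}}+(1-2\eta+\eta^2q_t)\langle x_t,v\rangle^2.$$

*Proof.* The left-hand side expands to $\|v\|_{V_t}^2-2\eta\langle x_t,v\rangle^2+\eta^2q_t\langle x_t,v\rangle^2$, and $\|v\|_{V_t}^2=\|v\|^2_{V_{t-1}}+\langle x_t,v\rangle^2$. ∎

At $\eta=1$ the squared norm falls by $(1-q_t)\langle x_t,v\rangle^2$. This is the loss that random perturbations must replace. At $\eta=\frac12$ only a second-order term remains.

To control the reward noise we use the following bound, proved in Section 3.4.

**Lemma 8.** *Let $v_t\in\mathbb R^d$ be $\mathcal G_t$-measurable, with $\sum_{t\le T}\|v_t\|^2\le\sigma^2$ almost surely for a constant $\sigma>0$. With probability at least $1-\delta$, for all $t\in[T]$,*
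$$\Big\|\sum_{s\le t}v_sZ_s\Big\|^2\le4\sigma^2\log(e/\delta).$$

*Proof of Theorem 5.* By (3), the partial sums of $(q_t)_t$ are at most those of $(d/t)_t$. Since $1/\lambda_t$ is positive and nonincreasing, summation by parts and (2) give
$$\sum_{t\le T}\frac{q_t}{\lambda_t}\le\sum_{t\le T}\frac d{t\lambda_t}\le\frac1{\log(e/\delta)}\le1.\tag{5}$$

Let $A_0=I$ and $A_t=(I-\frac12V_t^{-1}x_tx_t^{\mathsf T})A_{t-1}$. By Claim 7 and Cauchy–Schwarz,
$$\|A_{t-1}v\|^2_{V_{t-1}}\le\|A_tv\|_{V_t}^2\le(1+q_tw_t/4)\,\|A_{t-1}v\|^2_{V_{t-1}}.$$
As $w_t\le1/\lambda_t$, the product of the factors on the right is at most $e^{1/4}$ by (5). This proves the inequalities in (4) and shows that $A_t$ is invertible.

Now define
$$v_t=\frac{A_t^{-1}V_t^{-1}x_t}{2\sqrt{\lambda_t}}\quad\text{and}\quad z_t=\theta^\star-\sum_{s\le t}v_sZ_s.$$
The update (1) reads
$$\theta_t^j-\theta^\star=\big(I-\tfrac12V_t^{-1}x_tx_t^{\mathsf T}\big)(\theta_{t-1}^j-\theta^\star)+A_tv_tZ_t,$$
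so the identity in (4) follows by induction.

The vector $v_t$ depends only on $X_1,\dots,X_t$ and is therefore $\mathcal G_t$-measurable. The lower bound in (4) gives
$$\|v_t\|^2\le\|A_tv_t\|_{V_t}^2=\frac{q_t}{4\lambda_t}.$$
By (5), Lemma 8 applies with $\sigma^2=1/(4\log(e/\delta))$. Hence, with probability at least $1-\delta$, we have $\|z_t-\theta^\star\|\le1$ for all $t\le T$. ∎

### 3.4 Proof of Lemma 8

Let $M_t=\sum_{s\le t}v_sZ_s$ and $W_t=\sum_{s\le t}v_sv_s^{\mathsf T}$. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, for predictable $v_t$ and conditionally $1$-subgaussian $Z_t$, with probability at least $1-\delta$,
$$\|M_t\|^2_{(\sigma^2I+W_t)^{-1}}\le2\log(1/\delta)+\log\det(I+W_t/\sigma^2)\quad\text{for all }t.$$
For $t\le T$ we have $\operatorname{tr}W_t\le\sigma^2$. The log-determinant is thus at most $1$, and $\sigma^2I+W_t\preceq2\sigma^2I$. It follows that
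$$\|M_t\|^2\le2\sigma^2(2\log(1/\delta)+1)\le4\sigma^2\log(e/\delta).\qquad∎$$

## 4 Discussion

In linear ensemble sampling, the perturbations replace diversity that the least-squares step removes. With the step halved, that diversity is kept, and the number of models required is the number needed to surround a point.

We do not know whether the factor $\sqrt{d/(m-d)}$ paid by the smallest ensembles is necessary, or whether an unperturbed ensemble can reach the minimax rate $d\sqrt T$. Midpoint labels can be defined for any regression model, but our proof needs all models to undergo the same affine map. Together with the sensitivity shown in Theorem 2, this means that an extension to neural networks would require further ideas.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- L. Bungert and P. Wacker (2021). Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion. arXiv:2104.13281.
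- K. L. Chung (1954). On a stochastic approximation method. *Annals of Mathematical Statistics* 25.
- V. Dani, T. P. Hayes and S. M. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- N. Hamidi and M. Bayati (2020). A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.
- T. Hwang and M. Oh (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- D. Janz, A. Akhavan and C. Szepesvári (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- D. Janz, A. E. Litvak and C. Szepesvári (2024). Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*. arXiv:2311.08376.
- X. Lu and B. Van Roy (2017). Ensemble sampling. *NeurIPS*.
- I. Osband, C. Blundell, A. Pritzel and B. Van Roy (2016). Deep exploration via bootstrapped DQN. *NeurIPS*.
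- P. Sakov and P. R. Oke (2008). A deterministic formulation of the ensemble Kalman filter: an alternative to ensemble square root filters. *Tellus A* 60.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- J. S. Whitaker and T. M. Hamill (2002). Ensemble data assimilation without perturbed observations. *Monthly Weather Review* 130.

## A Proof of Theorem 4: master regret bound

We use a standard comparison between sums and their conditional means.

**Lemma 9.** *Let $\xi_t\in[0,1]$ be $\mathcal F_t$-measurable and $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$. Each of the following holds for all $\tau$ with probability at least $1-\delta$:*
$$\sum_{t\le\tau}\xi_t\le2\sum_{t\le\tau}\bar\xi_t+\log(1/\delta),\qquad\sum_{t\le\tau}\bar\xi_t\le2\sum_{t\le\tau}\xi_t+2\log(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{t\le\tau}(\xi_t-2\bar\xi_t)$ and $\exp\sum_{t\le\tau}(\bar\xi_t/2-\xi_t)$ are supermartingales, and Ville's inequality applies. ∎

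*Proof of Theorem 4.* Define the gap of model $j$, its error at its own action, and its error at the optimal action by
$$\Delta_t^j=\langle x_t^\star-X_t^j,\theta^\star\rangle,\qquad p_t^j=\langle X_t^j,\theta^j_{t-1}-\theta^\star\rangle,\qquad y_t^j=\langle x_t^\star,\theta_{t-1}^j-\theta^\star\rangle.$$
Since $X_t^j$ is greedy for $\theta_{t-1}^j$,
$$0\le\Delta_t^j\le p_t^j-y_t^j.\tag{6}$$
Let $w_t^j=\|X_t^j\|^2_{V_{t-1}^{-1}}/\lambda_t\in[0,1]$. On $\mathcal E$, Cauchy–Schwarz gives $(p_t^j)^2\le b^2\lambda_tw_t^j$. The weights with which the models surround $\theta^\star$ at time $t-1$ satisfy $\pi^j\ge1$ and $\sum_j\pi^jy_t^j=0$. Therefore, by (6),
$$\operatorname{av}_j\Delta_t^j\le\operatorname{av}_j\pi^j\Delta_t^j\le\operatorname{av}_j\pi^jp_t^j\le\kappa b\sqrt{\lambda_t\operatorname{av}_jw_t^j}.\tag{7}$$

Under uniform selection, $\operatorname{av}_j\Delta_t^j$ and $\operatorname{av}_jw_t^j$ are the $\mathcal F_{t-1}$-conditional means of $\Delta_t$ and $w_t$. Apply Lemma 9 to $\Delta_t/2$ and to $w_t$, and use (3). Outside an event of probability at most $2\delta$, for all $\tau$,
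$$R(\tau)\le2\sum_{t\le\tau}\operatorname{av}_j\Delta_t^j+2\log(1/\delta)\quad\text{and}\quad\sum_{t\le\tau}\operatorname{av}_jw_t^j\le4\ell_\tau.\tag{8}$$
Summing (7) and applying Cauchy–Schwarz completes the proof. ∎

## B Proofs of Lemma 6 and Remark 3: initial ensembles

*Proof of Lemma 6.* Fix $z\in2\mathbb B$ and let $u=4dz/\rho$, so that $\|u\|\le\sqrt k/3$. For each block let $\mu_B=\max_{i\in B}|u_i|$. Then
$$|B|\le2d/k,\qquad\sum_B\mu_B^2\le k/9,\qquad\sum_B\mu_B\le k/3.$$
For a number $c$ to be chosen, give the model $\rho e_i$ with $i\in B$ the weight $c+\mu_B+u_i$. Give the model of block $B$ the weight $\sqrt{|B|}\,(c+\mu_B)$. For every $c$, the weighted sum of the models is $\rho u=4dz$.

The total weight is $cD+E$, where
$$D=\sum_B\big(|B|+\sqrt{|B|}\big),\qquad E=\sum_iu_i+\sum_B\big(|B|+\sqrt{|B|}\big)\mu_B.$$
Here $d\le D\le2d$ and $0\le E\le3\sum_B|B|\mu_B\le2d$. Choose $c=(4d-E)/D\in[1,4]$. The total weight is then $4d$, so $\sum_j\pi^j(\theta_0^j-z)=0$, and every weight is at least $1$. Finally,
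$$\sum_j(\pi^j)^2\le2\sum_B|B|(c+2\mu_B)^2\le4c^2d+16\sum_B|B|\mu_B^2\le64d+\frac{32d}9\le81m.\qquad∎$$

*Proof of Remark 3.* Let $\Sigma=\operatorname{av}_j\theta_0^j(\theta_0^j)^{\mathsf T}$. An $N\times d$ matrix with independent rows uniform on the sphere of radius $\sqrt d$ has smallest singular value at least $\sqrt N-C(\sqrt d+s)$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.6.1). Hence $\Sigma\succeq16I$ with probability at least $1-\delta$. Condition on such an initial ensemble.

For $z\in2\mathbb B$, let $g^j=\langle\Sigma^{-1}\theta_0^j,z\rangle$. Then $\operatorname{av}_jg^j\theta_0^j=z$ and $\operatorname{av}_j(g^j)^2=\|z\|_{\Sigma^{-1}}^2\le\frac14$. Set
$$\pi^j=4(g^j)_++2-2\operatorname{av}_i|g^i|\ge1.$$
By the symmetry of the ensemble, $\operatorname{av}_j\pi^j=2$ and $\operatorname{av}_j\pi^j\theta_0^j=2z$. By Minkowski's inequality, $\operatorname{av}_j(\pi^j)^2\le16$. The ensemble therefore $4$-surrounds $z$, and the argument of Section 3.2 applies with $\rho=6\sqrt d$. ∎

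## C Proof of Theorem 1(b) and (c): cyclic selection and squared gaps

We work on $\mathcal E$, with $\kappa=9$, $b=2\rho$ and the notation of Appendix A.

*Proof of (b).* Let $x^\star$ be a fixed optimal action. Consider a complete cycle of steps $s+1,\dots,s+m$, in which model $j$ acts at step $s+j$. Take weights $\pi^j$ with which the models surround $\theta^\star$ at time $s$. By (6),
$$\sum_j\Delta_{s+j}\le\sum_j\pi^jp_{s+j}^j+\sum_j\pi^j\langle x^\star,\theta_s^j-\theta_{s+j-1}^j\rangle.\tag{9}$$
Sum over the cycles completed by time $\tau$. By Cauchy–Schwarz and (3), the first terms total at most $\kappa b\sqrt{2\lambda_\tau\ell_\tau\tau}$.

The second terms measure how far the models move within a cycle. Let $h_t=\langle x^\star,V_t^{-1}x_t\rangle$. Since
$$V_{t-1}^{-1}-V_t^{-1}=(1+w_t)V_t^{-1}x_tx_t^{\mathsf T}V_t^{-1},$$
telescoping gives $\sum_th_t^2\le\|x^\star\|^2\le1$. By (1), for every $j$,
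$$|\langle x^\star,\theta_t^j-\theta_{t-1}^j\rangle|\le\tfrac12|h_t|\big(|Z_t|/\sqrt{\lambda_1}+b\sqrt{w_t}\big).$$
As $\sum_j\pi^j\le\kappa m$, the second terms in (9) total at most
$$\frac{\kappa m}2\bigg(\Big(\frac1{\lambda_1}\sum_{t\le\tau}Z_t^2\Big)^{1/2}+b\sqrt{2\ell_\tau}\bigg).\tag{10}$$

Integrating the bound in Assumption 1 over $s\sim\mathcal N(0,\frac12)$ gives $\mathbb E[e^{Z_t^2/4}\mid\mathcal G_t]\le\sqrt2$. By Ville's inequality, outside an event of probability at most $\delta$,
$$\sum_{t\le\tau}Z_t^2\le2\tau+4\log(1/\delta)\le4\tau\log(e/\delta)\quad\text{for all }\tau.$$
Recall that $\lambda_1\ge d\log(e/\delta)$ and $m\le2d$. If any cycle has been completed then $m\le\tau$, and so $m\le\sqrt{2\lambda_\tau\tau}$. Thus (10) is at most $2\kappa\sqrt{\lambda_\tau\tau}+\kappa b\sqrt{\lambda_\tau\ell_\tau\tau}$.

The final incomplete cycle contributes at most $2\min\{m,\tau\}\le2\sqrt{2\lambda_\tau\tau}$. Since $\ell_\tau\ge\log2$ and $b\ge1$, all the contributions together are at most $Cb\sqrt{\lambda_\tau\ell_\tau\tau}$. ∎

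*Proof of (c).* Here the initial models are $\pm\rho e_i$, with $\rho=24\sqrt d$. Fix $t$ and let $u=A_{t-1}^{\mathsf T}x_t^\star$. By (4), the numbers $y_t^j$ are $\pm\rho u_i-\langle u,z_{t-1}\rangle$ for $i\in[d]$. Therefore
$$\sum_j(y_t^j)^2\le(2\rho^2+8d)\|u\|^2=1160d\|u\|^2,$$
while, by the triangle inequality,
$$\sum_j(y_t^j)_+^2\ge\sum_i\big(\rho|u_i|-2\|u\|\big)_+^2\ge(\rho-2\sqrt d)^2\|u\|^2=484d\|u\|^2.$$
In particular, $\sum_j(y_t^j)_-^2\le3\sum_j(y_t^j)_+^2$. By (6), $(y_t^j)_+\le|p_t^j|$ and $\Delta_t^j\le|p_t^j|+(y_t^j)_-$. Hence
$$\operatorname{av}_j(\Delta_t^j)^2\le8\operatorname{av}_j(p_t^j)^2\le8b^2\lambda_t\operatorname{av}_jw_t^j.$$
Apply Lemma 9 to $\Delta_t^2/4$ and use the second bound in (8). Outside an event of probability at most $2\delta$, this gives $\sum_{t\le\tau}\Delta_t^2\le64b^2\lambda_\tau\ell_\tau+4\log(1/\delta)\le Cd\lambda_\tau\ell_\tau$. ∎

## D Proof of Theorem 2: other step sizes

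Choose coordinates in which the longest initial model is $\rho e_1$, where now $\rho\ge1$ denotes its norm. Call this the *marked model*, and write $f=\theta-\theta^\star$ for its current error. It is selected with probability $1/m$ at each step. Let $\Lambda=\lambda\rho^{1/\eta}$.

**Claim 10.** *Starting from a design matrix $V$, suppose that actions in $\{X,-X\}$, with $X\ne0$, are played $n$ times without noise. Let $w=\|X\|_{V^{-1}}^2/\lambda$. Then $f$ becomes*
$$f-(1-a_n)\frac{\langle X,f\rangle}{\|X\|^2_{V^{-1}}}V^{-1}X,\quad\text{where}\quad a_n=\prod_{s=1}^n\Big(1-\frac{\eta w}{1+sw}\Big).$$
*Moreover,*
$$(1+nw)^{-\eta}\le a_n\le\Big(\frac{1+w}{1+w+nw}\Big)^\eta.$$

*Proof.* We have $(V+sXX^{\mathsf T}/\lambda)^{-1}X=V^{-1}X/(1+sw)$. So the $s$th step moves $f$ along $V^{-1}X$ and multiplies $\langle X,f\rangle$ by the $s$th factor of $a_n$. For the lower bound, use $1-\eta y\ge(1-y)^\eta$ on $[0,1]$ and telescope. For the upper bound, use $1-\eta y\le e^{-\eta y}$ and compare the resulting sum with $\int_1^{n+1}w/(1+sw)\,\mathrm ds$. ∎

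**Claim 11.** *Some instance has $\mathbb ER(T)\ge\min\{T,\sqrt{\Lambda T}\}/(2m)$.*

*Proof.* Take no noise, $\theta^\star=-e_1/4$, and the actions $\{\pm he_1\}$ with $h=\min\{1,\sqrt{\Lambda/T}\}$. In Claim 10 we have $Tw\le\rho^{1/\eta}$, so $a_t\ge1/(2\rho)$ for all $t\le T$. The first coordinate of the marked model is therefore $a_t(\rho+\frac14)-\frac14>0$. Whenever this model is selected, it incurs regret $h/2$. ∎

*Proof of Theorem 2 for $\eta>\frac12$.* Let $\Lambda_0=T^{(2\eta-1)/(4\eta-1)}$, so that $\sqrt{\Lambda_0T}=T^\alpha$. If $\Lambda\ge\Lambda_0$, Claim 11 gives the result. Otherwise, let
$$n=\big\lceil(2\Lambda_0)^{2\eta/(2\eta-1)}\big\rceil\ge\lambda.$$
Take the actions $\{0,e_1\}$ and $\theta^\star=n^{-1/2}e_1$. Let the noise on the $s$th play of $e_1$ be $G_s$, where $G_1,G_2,\dots$ are independent standard Gaussians. Playing $0$ changes nothing.

Define $a_s$ as in Claim 10 with $w=1/\lambda$. After $n$ plays of $e_1$, the first coordinate of every model is at most
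$$a_n\rho+n^{-1/2}+G,\quad\text{where}\quad G=\sum_{s=1}^n\frac{a_n}{a_s}\frac{\eta G_s}{\lambda+s}.$$
By Claim 10 and the choice of $n$, we have $a_n\rho\le(2\Lambda/n)^\eta\le n^{-1/2}$. Since $\eta\le1$, we also have $a_n/a_s\ge(\lambda+s)/(\lambda+n)$. The variance of $G$ is therefore at least $n\eta^2/(\lambda+n)^2\ge1/(16n)$.

It follows that $G<-2n^{-1/2}$ with probability at least $c_0=\mathbb P(G_1<-8)$. On that event, all models strictly prefer $0$ after the $n$th play of $e_1$, so $e_1$ is played at most $n$ times. Thus $\mathbb ER(T)\ge c_0(T-n)/\sqrt n$. As $n$ is of order $T^{2\eta/(4\eta-1)}=o(T)$, this is at least $cT^\alpha$ for large $T$. ∎

*Proof of Theorem 2 for $\eta<\frac12$.* Repeated play of one coordinate enlarges the error as measured in the design norm. We pass the enlarged error to an unexplored coordinate and repeat.

Let $n=\lfloor T/(2d)\rfloor$ and $N=n/\lambda$. If $N<1$, then $\Lambda>n$ and Claim 11 gives regret at least $cT/m$. Assume therefore that $N\ge1$. Take no noise and $\theta^\star=-\Delta e_d$, with $\Delta\in(0,1]$ to be chosen. Let
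$$c_1=\tfrac12\big(1-(6/7)^\eta\big)\quad\text{and}\quad g=c_1(1+N)^{1/2-\eta}.$$
We use $d$ phases, and force the actions in the first $d-1$ by offering singleton sets. We claim that, at the start of phase $i$:

- the actions played so far lie in the span of $e_1,\dots,e_i$;
- $(V^{-1})_{ii}\in[\frac12,1]$;
- $f_i\ge g^{i-1}$, and $f_l\ge0$ for all $l>i$.

These statements hold for $i=1$, since $f=\rho e_1+\Delta e_d$. Suppose that they hold for some $i<d$.

First force $e_i$ for $n$ steps. By Claim 10, this multiplies $f_i$ by at least $(1+N)^{-\eta}$ and leaves the later coordinates unchanged. By the Sherman–Morrison formula, $P=1/(V^{-1})_{ii}$ then lies in $[1+N,2+N]$.

Next force $X=(e_i-P^{-1/2}e_{i+1})/\sqrt2\in\mathbb B$ for $n$ steps. Here $\|X\|^2_{V^{-1}}=1/P$, so $w\le1$ and $nw=N/P\ge\frac13$. Claim 10 gives $1-a_n\ge2c_1$, and shows that $f_{i+1}$ becomes
$$\frac{1+a_n}2f_{i+1}+\frac{1-a_n}2\sqrt P\,f_i\ \ge\ c_1\sqrt{1+N}\,(1+N)^{-\eta}g^{i-1}=g^i.$$
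The coordinates after $i+1$ are unchanged. Also $V\succeq I$ and $V_{i+1,i+1}=1+N/(2P)\le2$, so $(V^{-1})_{i+1,i+1}\in[\frac12,1]$. This completes the induction.

In phase $d$, offer $\{\pm e_d\}$ until time $T$. This phase has at least $n$ steps, and throughout the first $n$ of them,
$$f_d\ge F:=g^{d-1}(1+N)^{-\eta}=c_1^{d-1}(1+N)^{d(1/2-\eta)-1/2}.$$
Choose $\Delta=\frac12\min\{1,F\}$. The last coordinate of the marked model is then $f_d-\Delta>0$, so it incurs regret $2\Delta$ whenever it is selected during these steps. Since $1\le1+N\le T$,
$$\mathbb ER(T)\ge\frac{n\min\{1,F\}}m\ge\frac{cT^\alpha}m.\qquad∎$$

*Exactness for $\eta<\frac12$.* Repeat the proof of Theorem 5 with $\eta$ in place of $\frac12$. The coefficient $1-2\eta+\eta^2q_t$ in Claim 7 is nonnegative, so the lower bound in (4) and the bound on $z_t$ still hold. Since $w_t=q_t+q_tw_t$, the squared norm grows at step $t$ by a factor of at most
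$$1+(1-2\eta+\eta^2q_t)w_t\le\exp\big((1-2\eta)q_t+\tfrac54q_tw_t\big).$$
By (3) and (5), the upper bound in (4) holds with $e^{5/8}(1+T)^{d(1/2-\eta)}$ in place of $e^{1/8}$. Apply Theorem 4 to the standard ensemble, with $\delta=1/T$ and the constant schedule of Remark 1. Together with $R(T)\le2T$, this gives $\mathbb ER(T)=\tilde O(T^\alpha)$ for fixed $d$. ∎
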